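\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bQ}{\bm{Q}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\br}{\bm{r}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\steps}{\mathrm{steps}}
\newcommand{\bits}{\mathrm{bits}}
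\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\re}{\operatorname{Re}}

\allowdisplaybreaks

\begin{document}

\title{Proximal Complexity of the Wonham Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wonham filter is the small time-step limit of a recursion that alternates two proximal maps. We ask how many evaluations of these maps are needed to reach mean total variation error $\eps$, when their outputs may be combined linearly with coefficients that depend on the observed path. Over all stationary reversible chains, of any size and with any rates, and for a fixed bound on the total signal-to-noise ratio, the worst case is $\exp\Theta(\sqrt{\log(1/\eps)\log\log(1/\eps)})$. The same expression gives the number of bits needed to specify the posterior. The upper bound comes from an explicit recursion. It extends to non-reversible chains with a loss that, at fixed accuracy, is polynomial in the sector constant, and we show that a polynomial loss is unavoidable. For reversible chains on $m$ states with polynomially bounded parameters, the recursion filters $N$ closely spaced samples of total signal-to-noise ratio $T\geq1$ in $(N+T\,\nnz(\bQ))\,m^{o(1)}$ expected operations, where $\nnz(\bQ)$ is the number of nonzero rates.
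\end{abstract}

\section{Introduction}
Let $X(t)$ be an irreducible continuous time Markov chain with $m$ states, rate matrix $\bQ$, initial distribution $\bpi_0$ and stationary distribution $\bpi_\infty$. It is observed on $[0,T]$ through
\begin{align}
\dd Z(t)=h(X(t))\,\dd t+\sigma_V\,\dd V(t),
\end{align}
where $h$ is real valued, $\sigma_V>0$ is constant, and $V$ is a standard Wiener process independent of $X$. We place no bound on the rates. After rescaling time and $Z$, we may therefore assume throughout that
\begin{align}
\sigma_V=1,\qquad \max|h|\leq1,\qquad T\geq1.
\label{Scaling}
\end{align}
Then $T$ is the \emph{total signal-to-noise ratio}: in the original units it is the horizon times $\max h^2/\sigma_V^2$, or $1$ if that product is smaller than $1$.

Put $\bH:=\mathrm{diag}(h)$. The row vector $\bpi^+(t)$ of posterior probabilities obeys Wonham's equation \cite{wonham}
\begin{align}
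\dd\bpi^+=\bpi^+\bQ\,\dd t+\bpi^+(\bH-\widehat h\bI)(\dd Z-\widehat h\,\dd t),
\label{Wonham}
\end{align}
with $\widehat h:=\bpi^+\bH\one$. Halder and Georgiou \cite{HG} recover (\ref{Wonham}) as the limit $\lambda\downarrow0$ of the recursion $\bp_k\propto\bp_{k-1}\bR_\lambda\bE_{\lambda,y_k}$, where $y_k$ is the $k$th increment of $Z$ and
\begin{align}
\bR_\lambda:=(\bI-\lambda\bQ)^{-1},\quad \bE_{\lambda,y}:=\exp\big(y\bH-\tfrac{\lambda}{2}\bH^2\big).
\label{TwoMaps}
\end{align}
Up to normalization, $\bE_{\lambda,y}$ is a proximal map for the Kullback-Leibler divergence. For a reversible chain, $\bR_\lambda$ is the proximal map of the Dirichlet form. Their paper is part of a program \cite{LMMR,HG17,CH} that treats filtering and uncertainty propagation as gradient flows, in the hope of finding better algorithms. It ends by suggesting a computational advantage for large chains, and leaves that question open.

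Here we determine how many proximal steps the filter needs. Let $\steps(\eps)$ be the least number of evaluations of the maps (\ref{TwoMaps}) from which linear combinations produce $\bpi^+(T)$ with mean $\ell_1$ error $\eps$. Let $\bits(\eps)$ be the number of bits needed to specify $\bpi^+(T)$ to that accuracy. Both are defined in Section \ref{SecIdea}. We prove the following.
\begin{itemize}
\item Fix $T\geq1$. Over all reversible chains with $\bpi_0=\bpi_\infty$ and all sensors obeying (\ref{Scaling}), the suprema of $\steps(\eps)$ and $\bits(\eps)$ are both
\begin{align}
\exp\Theta\Big(\sqrt{\log(1/\eps)\,\log\log(1/\eps)}\Big),\quad\eps\downarrow0
\label{Headline}
\end{align}
(Theorems \ref{ThmUpper} and \ref{ThmRev}). This is smaller than every power of $1/\eps$, and it involves neither $m$ nor the rates.
\item Without reversibility these suprema are infinite, already at a small constant $\eps$. At that accuracy the worst case lies between two powers of the sector constant, which measures how far $\bQ$ is from being self-adjoint (Theorems \ref{ThmUpper} and \ref{ThmNonrev}).
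\item For a reversible chain, the posterior given $N$ samples can be approximated in $(N+T\,\nnz(\bQ))\,m^{o(1)}$ expected operations (Theorem \ref{ThmTime}). This assumes that $N$, $1/\eps$ and the inverse stationary probabilities are at most powers of $m$, and that $N/T$ is at least a power of $m$. Taking one step per sample costs at least order $N\,\nnz(\bQ)$.
\end{itemize}

Earlier error bounds are of a different kind. Schemes that see only the increments of $Z$ are in general limited to first order \cite{CC}; see \cite{BGH} for sampled Markov chains. Higher order schemes \cite{KP,COL} have constants that depend on the rates or on smoothness. Particle filters converge at the Monte Carlo rate \cite{BC}.

Two earlier works are closest to ours. Lototsky, Mikulevicius and Rozovskii \cite{LMR} truncate the Wiener chaos expansion on short intervals and expand its kernels in a fixed basis. We borrow this structure. Their error bound is algebraic in the size of the basis and depends on the regularity of the model. Orecchia, Sachdeva and Vishnoi \cite{OSV} apply the exponential of a graph Laplacian in nearly linear time by combining rational approximation with the solver of \cite{ST}. This is the analogue of our running time bound in the absence of observations.

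Our basis is the Takenaka-Malmquist system \cite{HVW}. Its link with the Peaceman-Rachford iteration is known from Lyapunov equations \cite{ORW}. Related low rank constructions for bilinear and parametric equations appear in \cite{BB,BaCo}. We know of no earlier lower bound for filtering of the type (\ref{Headline}).

Section \ref{SecIdea} describes the class of recursions and the idea of the construction. Sections \ref{SecPosterior} and \ref{SecPrior} treat the posterior and the prior. Section \ref{SecExamples} gives a reversible and a non-reversible example, which supply the lower bounds. Section \ref{SecConclusion} lists what remains open.

\subsubsection*{Notations} Matrices act on row vectors from the right, and $\one$ is the column of ones. We write $\langle\bu,\bv\rangle:=\sum_iu_i\overline{v_i}/(\bpi_\infty)_i$, and $\|\cdot\|$ for the associated vector and operator norms. With $\pi_{\min}:=\min_i(\bpi_\infty)_i$,
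\begin{align}
\|\bv\|_1\leq\|\bv\|\leq\pi_{\min}^{-1/2}\|\bv\|_1.
\label{Norms}
\end{align}
The \emph{sector constant} (cf.\ \cite{Var}) is the least $\chi\geq1$ such that $|\langle\bv\bQ,\bv\rangle|\leq-\chi\re\langle\bv\bQ,\bv\rangle$ for all complex $\bv$. It is finite for irreducible chains, and it equals $1$ exactly for reversible ones. We set $\mathcal N(\bu):=\bu_+/\|\bu_+\|_1$, where $\bu_+$ is the positive part, and $\mathcal N(\bu):=\bpi_0$ if $\bu_+=\bm0$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Main Idea}\label{SecIdea}
An \emph{$n$-step proximal method} starts from $\bv_0=\bpi_0$. For $j=1,\dots,n$, it obtains $\bv_j$ by applying one of the maps (\ref{TwoMaps}) to a linear combination of $\bv_0,\dots,\bv_{j-1}$. Its output is $\mathcal N(\bu)$, where $\bu$ is a linear combination of $\bv_0,\dots,\bv_n$. The order of the two kinds of step is fixed in advance. The coefficients and the parameters $\lambda>0$, $y\in\mathbb R$ may be any measurable functions of the observed path. The recursion of \cite{HG} is such a method.

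We define $\steps(\eps)$ as the least $n$ for which some method achieves $\E\|\bpi^+(T)-\mathcal N(\bu)\|_1\leq\eps$. We define $\bits(\eps)$ as the least value of $\log_2|\mathcal C|$ over finite sets $\mathcal C$ of probability vectors with
\begin{align}
\E\min_{\bp\in\mathcal C}\|\bpi^+(T)-\bp\|_1\leq\eps.
\label{DefBits}
\end{align}
The second quantity does not refer to any class of algorithms.

We work with the linear form of the filter \cite{BC}. Under the reference measure $\PP_0$, the process $Z$ is a standard Wiener process. Let
\[
\dd\bU=\bU\bQ\,\dd t+\bU\bH\,\dd Z,\qquad\bU(0)=\bI,
\]
and $\brho(t):=\bpi_0\bU(t)$. Then $\bpi^+=\brho/(\brho\one)$, and $\brho(t)\one$ is the density of the true law of the observations up to time $t$ with respect to $\PP_0$. If $\bu$ is determined by those observations, then
\begin{align}
\E\|\bpi^+(t)-\mathcal N(\bu)\|_1&=\E_0\|\brho(t)-(\brho(t)\one)\mathcal N(\bu)\|_1\nonumber\\
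&\leq2\,\E_0\|\brho(t)-\bu\|_1.
\label{Normalize}
\end{align}

The Wiener chaos expansion of the propagator is $\bU=\sum_{r\geq0}\bU^{(r)}$, where
\begin{align}
\bU^{(r)}(t)=\int e^{s_0\bQ}\bH e^{s_1\bQ}\cdots\bH e^{s_r\bQ}\prod_{i=1}^r\dd Z(t_i).
\label{Chaos}
\end{align}
The integral runs over $0<t_1<\dots<t_r<t$, and $s_0,\dots,s_r$ are the lengths of the pieces into which these times cut $[0,t]$. By the Feynman-Kac formula, $\bU(t)_{ij}$ is the average of
\[
1_{X(t)=j}\exp\Big(\int_0^th(X)\,\dd Z-\frac12\int_0^th(X)^2\dd s\Big)
\]
over the paths of $X$ that start at $i$. For each such path, the $r$th chaos of the exponential has squared $L^2(\PP_0)$ norm at most
\begin{align}
(t\max h^2)^r/r!.
\label{FK}
\end{align}
So on a short interval only a few terms of (\ref{Chaos}) matter, however large the rates are.

To evaluate these terms, we separate time from the generator. Fix an integer $q\geq3$ and put $A:=q^2$. Let $z_1,\dots,z_A$ list each of $1,2,4,\dots,2^{q-1}$ exactly $q$ times. With $\lambda_a:=1/(1+z_a)$, define
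\begin{subequations}
\begin{align}
\bP_a&:=\bI-2(1-\lambda_a)\bR_{\lambda_a},\\
\bK_a&:=\bP_1\cdots\bP_{a-1}(\bI-\bP_a),\\
\dot\phi_a&=(1-z_a)\phi_a-2\sum_{b<a}z_b\phi_b,\quad\phi_a(0)=1.\label{Phi}
\end{align}
\end{subequations}
The $\bP_a$ are reflected proximal maps, and $A$ proximal steps produce all the vectors $\bv\bK_a$. We will show that
\begin{align}
\bG(s):=\sum_{a=1}^A\phi_a(s)\bK_a
\label{DefG}
\end{align}
is exponentially close in $q$ to $e^{s\bQ}$, except on an exponentially short initial interval. Substituting $\bG$ into (\ref{Chaos}) leaves vectors that do not depend on $Z$, multiplied by scalars that do not depend on the chain.

\section{Proximal Recursion for the Posterior}\label{SecPosterior}
We first give the recursion for a continuously observed path, and then its implementation on sampled data.

\subsection{The Case of Continuous Observations}
For $0<\eps\leq1$, put
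\begin{gather*}
\kappa:=\min\{\pi_{\min}^{-1/2},\,e^{T/2}\|\bpi_0\|\},\qquad L:=\log(64T/\eps),\\
\Lambda:=\chi\,(L+\log(\chi\kappa)),\qquad x:=\sqrt{L\log\Lambda}.
\end{gather*}
With $C_0$ a large absolute constant, choose
\begin{align}
\tau:=e^{-x},\quad k:=\lceil2L/x\rceil+1,\quad q:=\lceil C_0\Lambda\rceil.
\label{Parameters}
\end{align}
Cut $[0,T]$ at times $0=t_0<\dots<t_{n_b}=T$ into blocks with lengths in $[\tau/4,\tau]$.

Consider the words of length $1$ to $k+1$ in the letters $1,\dots,A$. Their number is $n_w\leq2A^{k+1}$. For a row vector $\bv$, a letter $a$ and a nonempty word $w$, set
\begin{align}
\bv[a]:=\bv\bK_a,\qquad\bv[wa]:=\bv[w]\bH\bK_a.
\label{Vectors}
\end{align}
On each block, run the scalar system
\begin{align}
\dd\xi_{wa}=\Big((1-z_a)\xi_{wa}-2\sum_{b<a}z_b\xi_{wb}\Big)\dd t+\xi_w\,\dd Z.
\label{Scalars}
\end{align}
Here $w$ may be empty, with $\xi_\emptyset\equiv0$. At the start of the block, $\xi_w$ is $1$ for one-letter words and $0$ for the others. Let $\xi_w^{(j)}$ be the value at the end of block $j$. The recursion is
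\begin{align}
\bu_0:=\bpi_0,\qquad\bu_j:=\sum_w\xi_w^{(j)}\,\bu_{j-1}[w].
\label{Recursion}
\end{align}

\begin{theorem}\label{ThmUpper}
Let the chain be irreducible and assume (\ref{Scaling}). Then (\ref{Recursion}) satisfies $\E\|\bpi^+(t_j)-\mathcal N(\bu_j)\|_1\leq\eps$ for every $j$. Moreover, $\steps(\eps)$ and $\bits(\eps)$ are both at most
\begin{align}
C\,T\,\Lambda^{9}\exp\big(C\sqrt{L\log\Lambda}\big).
\label{UpperBound}
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{remark}
A stationary reversible chain has $\chi=1$ and $\kappa\leq e^{T/2}$, which gives the upper bound in (\ref{Headline}). For a fixed chain, $\kappa\leq\pi_{\min}^{-1/2}$, so (\ref{UpperBound}) is $T(T/\eps)^{o(1)}$ as $T/\eps\to\infty$. No spectral gap or filter stability estimate is used. For fixed $T$, $\eps$ and $\|\bpi_0\|$, the bound is polynomial in $\chi$.
\end{remark}

\subsection{The Case of Sampled Observations}
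Suppose that only the values $Z(iT/N)$, $1\leq i\leq N$, are available. For a sampling time $t$, let $\bar\bpi(t)$ be the exact conditional law of $X(t)$ given the samples up to $t$. In (\ref{Recursion}), the vectors are updated once per block, and only the scalars are updated at each sample. The two costs therefore add. We count arithmetic operations, comparisons, square roots and exponentials of real numbers.

\begin{theorem}\label{ThmTime}
Fix $p\geq1$. Let the chain be irreducible and reversible, assume (\ref{Scaling}), and suppose that
\[
\pi_{\min}\geq m^{-p},\quad\eps\geq m^{-p},\quad Tm^{1/p}\leq N\leq m^{p}.
\]
For $m$ large in terms of $p$, a randomized algorithm reads the samples in order and returns $\bp$ with $\E\|\bar\bpi(T)-\bp\|_1\leq\eps$. Its expected number of operations is
\[
\big(N+T\,\nnz(\bQ)\big)\,m^{o(1)},
\]
where $o(1)\to0$ as $m\to\infty$ with $p$ fixed. Within the same cost, for a given column $\bm f$ with entries in $[-1,1]$, it returns at every sampling time $t$ an estimate of $\bar\bpi(t)\bm f$ with mean absolute error at most $\eps$.
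\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Proximal Recursion for the Prior}\label{SecPrior}
We now prove the estimate for (\ref{DefG}). It is the source of the dependence on $\chi$ in Theorem \ref{ThmUpper}.

\begin{theorem}\label{ThmPrior}
Let $q\geq3$ and $\eta:=\chi e^{-q/(3\chi)}$. Then $\|\bP_a\|\leq1$ for each $a$. For $0<s\leq1$, we have $|\phi_a(s)|\leq3^A$ and
\begin{align}
\|e^{s\bQ}-\bG(s)\|\leq7A\min\{1,\eta/s\}.
\label{KernelBound}
\end{align}
\end{theorem}

\begin{proof}
Put $\bM:=\bI-\bQ$. Its numerical range lies in
\[
\Sigma:=\{\mu:\re\mu\geq1,\ |\mu|\leq\chi\re\mu\}.
\]
Hence $\bP_a=(\bM-z_a\bI)(\bM+z_a\bI)^{-1}$ is a contraction. Let
\[
\Psi_a(\zeta):=\prod_{b\leq a}\frac{\zeta-z_b}{\zeta+z_b},\qquad\Psi:=\Psi_A,
\]
so that $\bK_a=(\Psi_{a-1}-\Psi_a)(\bM)$.

By (\ref{Phi}) and induction, $\psi_a(s):=e^{-s}\phi_a(s)$ has Laplace transform $\widehat\psi_a(\zeta)=\Psi_{a-1}(\zeta)/(\zeta+z_a)$. Thus $\psi_a$ is the convolution of $e^{-z_as}$ with $a-1$ measures of total variation $3$. This gives the bound on $\phi_a$.

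A direct calculation shows that
\begin{multline*}
\Psi_{a-1}(\zeta)\Psi_{a-1}(\mu)-\Psi_a(\zeta)\Psi_a(\mu)\\
=(\zeta+\mu)\,\widehat\psi_a(\zeta)\,(\Psi_{a-1}-\Psi_a)(\mu).
\end{multline*}
Summing over $a$, dividing by $\zeta+\mu$ and inverting the Laplace transform, we get
\begin{align}
e^{-s\mu}-\sum_a\psi_a(s)(\Psi_{a-1}-\Psi_a)(\mu)=\Psi(\mu)\,y_\mu(s),
\label{ScalarError}
\end{align}
where $y_\mu$ has transform $\Psi(\zeta)/(\zeta+\mu)$. We bound both factors on the right for $\mu\in\Sigma$.

We always have $|\Psi(\mu)|\leq1$. If $|\mu|\leq2^q$, then some node $z$ satisfies $1\leq|\mu|/z\leq2$, and
\[
\Big|\frac{\mu-z}{\mu+z}\Big|^2=1-\frac{4z\re\mu}{|\mu+z|^2}\leq1-\frac8{9\chi}.
\]
This node occurs $q$ times, so $|\Psi(\mu)|\leq\eta$. If $|\mu|>2^q$, then $1/\re\mu\leq\chi2^{-q}\leq\eta$. In both cases $|\Psi(\mu)|/\re\mu\leq\eta$.

The Fourier transform of $y_\mu$ is $F(\omega)=\Psi(\ii\omega)/(\ii\omega+\mu)$, and
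\[
|F'(\omega)|\leq\frac1{\re\mu}\sum_a\frac{2z_a}{z_a^2+\omega^2}+\frac1{|\ii\omega+\mu|^2}.
\]
Therefore $|s\,y_\mu(s)|\leq\frac1{2\pi}\int|F'|\leq(A+\frac12)/\re\mu$.

For a bound near $s=0$, put $z_*:=\sum_az_a\leq4^q$. We have $|\Psi(\ii\omega)-1|\leq\min\{2,2z_*/|\omega|\}$ and $|\ii\omega+\mu|\geq\max\{1,|\omega+\operatorname{Im}\mu|\}$. Fourier inversion and the Hardy-Littlewood rearrangement inequality give
\begin{align*}
|y_\mu(s)-e^{-s\mu}|&\leq\frac1{2\pi}\int\frac{\min\{2,2z_*/|\omega|\}}{\max\{1,|\omega|\}}\,\dd\omega\\
&=(4+2\log z_*)/\pi.
\end{align*}
Since $q\geq3$, it follows that $|y_\mu(s)|\leq A$.

Thus (\ref{ScalarError}) has modulus at most $(A+\frac12)\min\{1,\eta/s\}$ on $\Sigma$. The Crouzeix-Palencia theorem \cite{CP} states that $\|f(\bM)\|\leq(1+\sqrt2)\sup|f|$ for $f$ holomorphic near the numerical range of $\bM$, the supremum being taken over that range. Apply it to (\ref{ScalarError}) and multiply by $e^s\leq e$. As $A\geq9$, this gives (\ref{KernelBound}).
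\end{proof}

\section{Extremal Examples}\label{SecExamples}
Both examples have $T=1$ and uniform $\bpi_0=\bpi_\infty$. Dilating time turns them into examples for any $T\geq1$.

Each is built in the same way. We take a disjoint union of components and add as many \emph{idle} states as the components contain in total. Idle states have no transitions and have $h=0$. To make the chain irreducible, we finally add $\gamma(\bm\Pi-\bI)$ to the rate matrix, where $\bm\Pi$ has all entries $1/m$ and $\gamma>0$ is small. The sensors are not injective; the upper bounds do not require injectivity either.\\[.1in]
\noindent{\em A. Example 1}\\
For a large integer $k$, let
\begin{align}
\nu:=\lceil20k\log k\rceil,\qquad J:=\nu k,\qquad d:=e^{-\nu}.
\label{ExParameters}
\end{align}
There is one component for each triple $(\mu,\theta,j)$ with $\mu\in\{\nu,\dots,\nu+k-1\}^k$, $\theta\in\{\pm1\}^{k+1}$ and $0\leq j\leq J$. Its state space is $\{\pm1\}^k$, and the coordinates $x_i$ flip independently at rates $\mu_i/(2d)$. With $x_0=x_{k+1}:=1$, the sensor on this component is
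\[
h(x)=\frac{j}{J(k+1)}\sum_{i=0}^k\theta_ix_ix_{i+1}.
\]
The rate matrix is symmetric. The proof shows that the posterior responds separately to $k^{k-2}$ different patterns of short pulses in the observation.

\begin{theorem}\label{ThmRev}
For every sufficiently small $\eps$, one can choose $k$ and $\gamma$ so that this stationary reversible chain has $\steps(\eps)$ and $\bits(\eps)$ both at least
\[
\exp\big(c\sqrt{\log(1/\eps)\,\log\log(1/\eps)}\big).
\]
\end{theorem}
\begin{proof}
See Appendices C and D.
\end{proof}

\noindent{\em B. Example 2}\\
For a large integer $B$, take $B$ cycles of length $\ell:=60B$. On cycle $j$ the chain moves in one direction only, at rate $2\pi j/\sin(2\pi/\ell)$. The sensor equals $\theta:=10^{-3}$ on the first half of each cycle and $-\theta$ on the second half. Each cycle acts as a resonator, and its posterior records one Fourier coefficient of the observation.

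\begin{theorem}\label{ThmNonrev}
There are absolute constants $\eps_0,\gamma>0$ such that, for all large $B$, this stationary chain has $m=120B^2$, $\chi\leq30B$, and
\[
\bits(\eps_0)\geq B-1,\qquad\steps(\eps_0)\geq c\sqrt{B/\log B}.
\]
\end{theorem}
\begin{proof}
See Appendices C and E.
\end{proof}

\section{Conclusions}\label{SecConclusion}
Reversibility entered \cite{HG} as the condition under which the prior step is variational. We have shown that it also makes the filter cheap. For stationary reversible chains and bounded total signal-to-noise ratio, the worst case number of proximal steps is (\ref{Headline}), whereas no uniform bound holds for general chains.

Several points remain open. The constants in the exponents of Theorems \ref{ThmUpper} and \ref{ThmRev} differ, and so do the powers of $\chi$ in Theorems \ref{ThmUpper} and \ref{ThmNonrev}. We have not shown that the dependence on $T$ and $\kappa$ is optimal. Our constants are large and Theorem \ref{ThmTime} assumes exact arithmetic, so we make no claim about speed on chains of moderate size.

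\section*{Appendix}

\subsection{Proof of Theorem \ref{ThmUpper}}
For a block $[0,t]$, define the random matrix $\bW(t)$ by $\bv\bW(t)=\sum_w\xi_w(t)\bv[w]$. Put
\[
\alpha:=\tau^{(k+1)/2},\qquad\beta:=(20A)^{k+1}\sqrt\eta,
\]
and $\bU^{\leq k}:=\sum_{r\leq k}\bU^{(r)}$.

\begin{lemma}\label{LemBlock}
For $\sqrt\eta\leq t\leq\tau\leq1$ and every fixed $\bv$,
\begin{subequations}
\begin{align}
\E_0\|\bv\bU(t)\|_1&\leq\|\bv\|_1,\label{B1}\\
\E_0\|\bv\bU^{\leq k}(t)\|^2&\leq e^t\|\bv\|^2,\label{B2}\\
\E_0\|\bv(\bU-\bU^{\leq k})(t)\|_1&\leq\alpha\|\bv\|_1,\label{B3}\\
\E_0\|\bv(\bU^{\leq k}-\bW)(t)\|^2&\leq\beta^2\|\bv\|^2.\label{B4}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The matrix $\bU(t)$ has nonnegative entries and mean $e^{t\bQ}$, which gives (\ref{B1}). Both $e^{s\bQ}$ and $\bH$ are contractions, so the It\^o isometry gives (\ref{B2}). The bound (\ref{B3}) follows from (\ref{FK}), because $\sum_{r>k}t^r/r!\leq\alpha^2$.

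By variation of constants, (\ref{Scalars}) gives $\xi_a=\phi_a$ and
\begin{align}
\xi_{wa}(t)=\int_0^t\xi_w(s)\phi_a(t-s)\,\dd Z(s)
\label{Convolution}
\end{align}
for nonempty $w$. Hence $\bW$ is obtained from $\bU^{\leq k}$ by replacing each $e^{s_i\bQ}$ in (\ref{Chaos}) with $\bG(s_i)$.

For $r=0$, the error is at most $7A\eta/t\leq7A\sqrt\eta$. For $r\geq1$, replace the $r+1$ factors one at a time and use $\|\bG\|\leq8A$. The simplex of integration can be parametrized by any $r$ of the $s_i$, and $\int_0^1\min\{1,\eta/s\}^2\dd s\leq2\eta$. By (\ref{KernelBound}) and the It\^o isometry, the root mean square error of the $r$th term is at most
\[
(r+1)(8A)^r\,10A\sqrt\eta\,\|\bv\|\leq\tfrac12(20A)^{r+1}\sqrt\eta\,\|\bv\|.
\]
Summing over $r\leq k$ gives (\ref{B4}).
\end{proof}

Let $\bU_j$ and $\bW_j$ be the matrices of block $j$. Under $\PP_0$, different blocks are independent.

\begin{lemma}\label{LemGlobal}
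Consider at most $n_b$ consecutive blocks in $[0,T]$, starting at $0$, with lengths in $[\sqrt\eta,\tau]$. Suppose that
\begin{align}
n_b(\alpha+2\kappa\beta)\leq\eps/8.
\label{Budget}
\end{align}
Let $\bu_0=\bpi_0$ and $\bu_j=\bu_{j-1}\bW_j+\br_j$, where $(\br_1,\dots,\br_j)$ uses no observations after $t_j$. Assume $\|\br_j\|\leq\zeta_j\|\bu_{j-1}\|$, where $\zeta_j$ depends only on the increments of $Z$ in block $j$ and $\E_0\zeta_j^2\leq\beta^2$. Then
\[
e_j:=\E_0\|\brho(t_j)-\bu_j\|_1\leq\eps/4\quad\text{for all }j.
\]
\end{lemma}
\begin{proof}
The difference $\brho(t_j)-\bu_j$ equals
\[
\sum_{i\leq j}\big(\bu_{i-1}(\bU_i-\bW_i)-\br_i\big)\bU_{i+1}\cdots\bU_j.
\]
By independence, Lemma \ref{LemBlock} and (\ref{Norms}),
\[
e_j\leq\sum_{i<j}\big(\alpha\,\E_0\|\bu_i\|_1+2\beta\,\E_0\|\bu_i\|\big).
\]
Suppose inductively that $e_i\leq1$ for $i<j$. Then $\E_0\|\bu_i\|_1\leq2$, and so $\E_0\|\bu_i\|\leq2\pi_{\min}^{-1/2}$. Also, by (\ref{B2}), (\ref{B4}) and (\ref{Budget}),
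\[
(\E_0\|\bu_i\|^2)^{1/2}\leq e^{T/2}(1+2\beta)^{n_b}\|\bpi_0\|\leq2e^{T/2}\|\bpi_0\|.
\]
Hence $\E_0\|\bu_i\|\leq2\kappa$, and $e_j\leq2n_b(\alpha+2\kappa\beta)\leq\eps/4$.
\end{proof}

\emph{Accuracy.} We check (\ref{Budget}) for the choice (\ref{Parameters}). Since $n_b\leq4T/\tau$, we have $n_b\alpha\leq4Te^{-L}=\eps/16$. It remains to show that $8T\kappa\beta/\tau\leq\eps/16$, which reads
\[
L+\log2+x+\log(\kappa\sqrt\chi)+(k+1)\log(20q^2)\leq\frac q{6\chi}.
\]
We have $1\leq\log\Lambda\leq2\Lambda/\chi$ and $x\leq2\Lambda/\chi$. Moreover $(k+1)\log\Lambda\leq2x+3\log\Lambda$. So the left side is at most $C(\Lambda/\chi)\log C_0$, while the right side is at least $C_0\Lambda/(6\chi)$. The inequality therefore holds for a large absolute $C_0$. It also gives
\begin{align}
\sqrt\eta\leq\beta\leq\eps\tau/128.
\label{EtaSmall}
\end{align}
Lemma \ref{LemGlobal} and (\ref{Normalize}) now bound the error by $\eps/2$. For later use, note that $2k+2\leq4L/x+6$ implies
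\begin{align}
n_w\leq C\Lambda^6e^{Cx},\qquad n_bn_w\leq CT\Lambda^6e^{Cx}.
\label{Count}
\end{align}

\emph{Inexact evaluation.} Put $n':=(A+1)(k+1)$ and $\delta:=\beta/(12^{n'}n_w)$, so that $\log(1/\delta)\leq C\Lambda^3$. Each $\bv[w]$ results from at most $n'$ applications of the maps $\bP_a$, $\bI-\bP_a$ and $\bH$, all of norm at most $2$. Suppose each application is made with error at most $2\delta$ times the norm of its input. The error in $\bv[w]$ is then at most
\[
\big((2+2\delta)^{n'}-2^{n'}\big)\|\bv\|\leq4^{n'}\delta\|\bv\|.
\]
By (\ref{Convolution}) and Theorem \ref{ThmPrior}, $(\E_0\xi_w^2)^{1/2}\leq3^{n'}$. These errors thus produce an $\br_j$ that Lemma \ref{LemGlobal} allows.

\emph{Steps.} Since $|e^{s-s^2/2}-1-s|\leq s^2$ on $[-1,1]$, the matrix $(\bE_{\delta^2,\delta}-\bI)/\delta$ is within $\delta$ of $\bH$. We use it in place of $\bH$ in (\ref{Vectors}). Then (\ref{Recursion}) is a proximal method with at most $2n_w$ steps per block, and (\ref{Count}) bounds $\steps(\eps)$.

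\emph{Bits.} Now evaluate the vectors exactly, but round each $\xi_w^{(j)}$ to a multiple of $\beta/(2^{k+1}n_w)$. Lemma \ref{LemGlobal} allows this, because $\|\bv[w]\|\leq2^{k+1}\|\bv\|$. The true law of the increments in one block has a density with $L^2(\PP_0)$ norm at most $e^{1/2}$, so $\E|\xi_w^{(j)}|\leq2\cdot3^{n'}$. With probability at least $1-\eps/4$, all these numbers are therefore at most $8n_bn_w3^{n'}/\eps$ in modulus.

On that event, each rounded number takes $C\Lambda^3$ bits, and together they determine the output. The complementary event adds at most $\eps/2$ to the error. Hence $\bits(\eps)\leq C\Lambda^3n_bn_w$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmTime}}
We may take $\eps=m^{-p}$. Then $L$ and $\Lambda$ are $O(\log m)$, so $1/\tau$ and $n_w$ are $m^{o(1)}$. For large $m$, the sampling interval $\lambda:=T/N$ satisfies $\sqrt\eta\leq\eps\leq\lambda\leq\tau/4$, by (\ref{EtaSmall}) and the assumptions on $N$. We can therefore take the blocks to be unions of sampling intervals. Lemma \ref{LemGlobal} also applies when the last block is cut off at any sampling time.

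\emph{Conditioning.} Let a bar denote conditional expectation under $\PP_0$ given the samples. Bayes' formula gives $\bar\bpi=\bar\brho/(\bar\brho\one)$, and $\bar\brho\one$ is the density of the law of the samples. By independence, $\bar\brho(t_j)=\bpi_0\bar\bU_1\cdots\bar\bU_j$. Jensen's inequality preserves Lemma \ref{LemBlock} and the bound on $\E_0\xi_w^2$. So Lemma \ref{LemGlobal} and (\ref{Normalize}) hold with bars, and it suffices to run (\ref{Recursion}) with the scalars $\bar\xi_w$.

\emph{The scalars.} Write (\ref{Scalars}) as $\dd\bm\xi=\bm\xi\mathcal A\,\dd t+\bm\xi\mathcal B\,\dd Z$. The matrix $\mathcal A$ preserves word length and $\mathcal B$ raises it by one. Hence
\[
e^{\lambda(\mathcal A+y\mathcal B)}=\sum_{r=0}^ky^r\mathcal D_r,
\]
where $\mathcal D_r$ is the part of $e^{\lambda(\mathcal A+\mathcal B)}$ that raises length by $r$. As $\mathcal A+\mathcal B$ is triangular, Hermite interpolation yields its exponential in $n_w^{O(1)}$ operations.

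Let $\bm\Xi$ be the propagator of (\ref{Scalars}) over one sampling interval, with increment $\Delta Z$. Girsanov's theorem gives $\E_0[\bm\Xi\,e^{y\Delta Z-y^2\lambda/2}]=e^{\lambda(\mathcal A+y\mathcal B)}$ for every $y$. Consequently
\[
\bar{\bm\Xi}=\sum_{r=0}^k\lambda^{-r/2}\,\mathrm{He}_r(\Delta Z/\sqrt\lambda)\,\mathcal D_r,
\]
where $\mathrm{He}_r$ are the monic Hermite polynomials for the standard normal law. Each sample multiplies $\bar{\bm\xi}$ by this matrix, at cost $O(n_w^2)$.

\emph{The vectors.} Detailed balance along a spanning tree gives $\bm D:=\mathrm{diag}(\bpi_\infty)$. We have $\bv\bR_{\lambda_a}=\bm g\bm D$, where $\bm g\bm S=\bv$ and $\bm S:=\bm D-\lambda_a\bm D\bQ$. The matrix $\bm S$ is symmetric and diagonally dominant, and $\bm S\succeq\bm D$.

For such a matrix, the Spielman-Teng solver \cite{ST} returns $\tilde{\bm g}$ with $\|\tilde{\bm g}-\bm g\|_{\bm S}\leq\delta\|\bm g\|_{\bm S}$ in expected time $O(\nnz(\bQ)\log^Cm\,\log(1/\delta))$. Here $\|\bm g\|_{\bm S}^2:=\bm g\bm S\bm g^T$. Since $\|\bm g\|_{\bm S}^2=\bv\bm S^{-1}\bv^T\leq\|\bv\|^2$, we get
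\[
\|(\tilde{\bm g}-\bm g)\bm D\|\leq\|\tilde{\bm g}-\bm g\|_{\bm S}\leq\delta\|\bv\|,
\]
whatever the rates. Appendix A allows this error.

It is enough that each solve succeed with constant probability. Repeat it $O(\log m)$ times and keep the result that minimizes $\tilde{\bm g}\bm S\tilde{\bm g}^T-2\tilde{\bm g}\bv^T$, which is the most accurate one. All solves then succeed except with probability $\eps/4$. Comparing with the run in which failed solves are replaced by exact ones, we see that failures add at most $\eps/2$ to the error. By (\ref{Count}), all vector operations together cost $T\,\nnz(\bQ)\,m^{o(1)}$.

\emph{Running estimates.} At the start of block $j$, compute the numbers $\bu_{j-1}[w]\bm f$ and $\bu_{j-1}[w]\one$. For $\bu:=\sum_w\bar\xi_w(t)\bu_{j-1}[w]$, they give $\bu\bm f$ and $\bu\one$ in $O(n_w)$ operations. Return $\hat f:=\bu\bm f/\bu\one$ clipped to $[-1,1]$, or $\hat f:=0$ if $\bu\one\leq0$. In each case $|\bar\brho\bm f-(\bar\brho\one)\hat f|\leq2\|\bar\brho-\bu\|_1$, and the error bound follows as in (\ref{Normalize}). \hfill$\square$

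\subsection{Tools for the Lower Bounds}
We first analyze the examples with $\gamma=0$, and write $\bits_0$ for the quantity defined by (\ref{DefBits}) in that case. Put $\brho:=\brho(1)$.

By Duhamel's formula and (\ref{B1}), adding $\gamma(\bm\Pi-\bI)$ changes $\brho$ by at most $2\gamma$ in $\E_0\|\cdot\|_1$. The left side of (\ref{DefBits}) equals $\E_0\min_{\bp\in\mathcal C}\|\brho-(\brho\one)\bp\|_1$, so it changes by at most $4\gamma$. Thus
\begin{align}
\bits(\eps/2)\geq\bits_0(\eps)\qquad\text{for }\gamma=\eps/8.
\label{Perturb}
\end{align}

\begin{lemma}\label{LemCells}
Let $\gamma=0$ and $\eps\leq1$. There is an event of $\PP_0$-probability at least $1-3\eps^{1/8}$ that splits into at most $2^{\bits_0(\eps)}$ cells, on each of which $\brho$ has $\ell_1$ diameter at most $6\eps^{1/4}$.
\end{lemma}
\begin{proof}
The idle states have total $\brho$-mass $1/2$. So $D:=\brho\one\geq1/2$, and their posterior mass is $1/(2D)$. Take an optimal $\mathcal C$. Consider the event that $\bpi^+(1)$ is within $\sqrt\eps$ of $\mathcal C$ and $D\leq\eps^{-1/8}$. By Markov's inequality and $D\geq1/2$, its complement has $\PP_0$-probability at most $2\sqrt\eps+\eps^{1/8}$.

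Split the event according to the nearest point of $\mathcal C$. For two paths in one cell, with posteriors $\bpi$ and $\bpi'$,
\begin{align*}
\|\brho-\brho'\|_1&\leq D\|\bpi-\bpi'\|_1+|D-D'|\\
&\leq(D+2DD')\|\bpi-\bpi'\|_1\leq6\eps^{1/4}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{LemGauss}
Let $Y$ be Gaussian in $\mathbb R^B$ with covariance at least $\sigma^2\bI$. If an event of probability at least $1/2$ splits into $n$ sets, on each of which $Y$ has $\ell_1$ diameter at most $\sigma B/5$, then $n\geq2^{B-1}$.
\end{lemma}
\begin{proof}
The density of $Y$ is at most $(2\pi\sigma^2)^{-B/2}$. An $\ell_1$ ball of radius $\sigma B/5$ has volume at most $(2e\sigma/5)^B$. So each set has probability at most $2^{-B}$.
\end{proof}

\begin{lemma}\label{LemCount}
Let $\eps\leq1$. If $h$ takes $n_h$ values and $n=\steps(\eps)$, then
\[
\bits(2\eps)\leq C(n+1)(n+n_h)\log\big(2m(n+1)/\eps\big).
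\]
\end{lemma}
\begin{proof}
Treat as free variables the coefficients of the method, the step sizes in the maps $\bR_\lambda$, and the $n_h$ diagonal values of each $\bE_{\lambda,y}$. There are $n_v\leq2(n+1)(n+n_h)$ of them. The entries of the final combination $\bu$ are rational in these variables. Their common denominator is a product of factors $\det(\bI-\lambda\bQ)>0$. The numerators and the denominator have degree at most $n_d:=(m+1)n+1$.

After rescaling the last coefficients, the output is either $\bpi_0$ or $\bu_+$ with $\|\bu_+\|_1=1$. In the second case, the signs of $u_i-j\eps/m$, for $1\leq i\leq m$ and $0\leq j\leq\lceil m/\eps\rceil$, determine the output to within $\eps$ in $\ell_1$.

By Warren's theorem \cite{Warren,PR}, $s$ real polynomials of degree at most $n_d$ in $n_v$ variables have at most $(Csn_d)^{n_v}$ sign patterns, zeros included. Here $s\leq3m^2/\eps$. Let $\mathcal C$ consist of $\bpi_0$ and one output for each pattern that occurs.
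\end{proof}

\subsection{Proof of Theorem \ref{ThmRev}}
Let $\gamma=0$, and let $k$ be large throughout. We use the parameters (\ref{ExParameters}) and put $\eps_k:=e^{-80J}$. The symbol $I_r$ denotes the multiple Wiener integral over $[0,1]^r$ under $\PP_0$; see \cite{Janson}.

\emph{Step 1: kernels that recognize a time gap.} For $1\leq a\leq k$, put $y_a:=e^{-2-a/k}$. With $y:=e^{-|s|/d}$, define
\[
g_a(s):=\Big(\frac y{y_a}\Big)^{\nu}\prod_{b\neq a}\frac{y-y_b}{y_a-y_b}=\sum_{n=\nu}^{\nu+k-1}c_{an}\,e^{-n|s|/d}.
\]
Since $|y_a-y_b|\geq1/(21k)$, the coefficients of the product over $b$ have absolute sum at most $(42k)^k\leq e^{\nu/4}$. Hence $\sum_n|c_{an}|\leq e^{4\nu}$, and $g_a$ is Lipschitz with constant at most $e^{6\nu}$. With $\ell:=e^{-7\nu}$, it follows that
\begin{subequations}\label{Gaps}
\begin{align}
|g_a(s)|&\leq e^{-\nu/4}&&\text{if }|s|\geq7d/2,\\
|g_a(s)-1_{a=b}|&\leq e^{-\nu}&&\text{if }\big||s|-(2+\tfrac bk)d\big|\leq\ell.
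\end{align}
\end{subequations}
Let $\mathcal W$ be the set of words $w\in\{1,\dots,k\}^k$ with $w_1=1$ and $w_k=2$. It has $B:=k^{k-2}$ elements. For $w\in\mathcal W$, define
\[
K_w:=\prod_{i=1}^kg_{w_i}(t_i-t_{i-1}),\qquad F_w:=I_{k+1}(K_w).
\]

\emph{Step 2: the filter nearly determines each $F_w$.} The number of components is $n_c=k^k2^{k+1}(J+1)\leq e^J$. The $\brho$-mass of component $(\mu,\theta,j)$ is
\[
\frac1{2n_c}\sum_{r\geq0}(j/J)^rD^{(r)}_{\mu\theta}.
\]
Here $r!\,D^{(r)}_{\mu\theta}$ is $I_r$ applied to the $r$-point correlation function of $h(X(t))$ in component $(\mu,\theta,J)$. The terms are orthogonal, and by (\ref{FK}) $D^{(r)}_{\mu\theta}$ has squared norm at most $1/r!$.

Choose weights $\omega_j$ with $\sum_j\omega_j(j/J)^r=1_{r=k+1}$ for $0\leq r\leq J$. Lagrange's formula gives $|\omega_j|\leq(2J)^J/(j!(J-j)!)$, so $\sum_j|\omega_j|\leq e^{3J}$. Combining the masses with weights $2n_c\omega_j$ therefore yields $D^{(k+1)}_{\mu\theta}$, with $L^2$ error at most $e^{3J}/\sqrt{J!}$.

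Next, multiply by $\theta_0\cdots\theta_k$ and average over $\theta$. This keeps only the terms in which each product $x_ix_{i+1}$ occurs exactly once. By independence of the coordinates,
\[
\E\prod_{i=0}^k(x_ix_{i+1})(t_i)=\prod_{i=1}^ke^{-\mu_i|t_i-t_{i-1}|/d}.
\]
The average is thus $(k+1)^{-k-1}$ times $I_{k+1}$ of this kernel.

Finally, multiply by $(k+1)^{k+1}\leq e^J$ and sum over $\mu$ with weights $\prod_ic_{w_i\mu_i}$, whose absolute sum is at most $e^{4J}$. We obtain $F_w=\brho\bm f_w+r_w$, with a deterministic column $\bm f_w$ and
\[
\|\bm f_w\|_\infty\leq e^{10J},\qquad\E_0r_w^2\leq e^{16J}/J!.
\]

Apply Lemma \ref{LemCells} with $\eps=\eps_k$, and discard the paths on which some $|r_w|$ exceeds $e^{-10J}$. These have probability at most $Be^{36J}/J!\leq e^{-10J}$. What remains is an event $\mathcal G$ with $\PP_0(\mathcal G^c)\leq4e^{-10J}$. It has at most $2^{\bits_0(\eps_k)}$ cells, and each $F_w$ varies by at most $8e^{-10J}$ on a cell.

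\emph{Step 3: reduction to a Gaussian vector.} We use repeated differences, in the spirit of the decoupling argument in \cite{CTV}. For each $v\in\mathcal W$, place a \emph{cluster} of intervals $P_{v,0},\dots,P_{v,k}$ of length $\ell$, which we call \emph{pulses}. The pulse $P_{v,i}$ is the translate of $P_{v,i-1}$ by $(2+v_i/k)d$. Different clusters are kept at least $4d$ apart. They all fit into $[0,1]$, since $B(3k+5)d\leq1$.

For $1\leq i\leq k$, let $u_i$ be the indicator of $\bigcup_vP_{v,i}$. For $S\subseteq\{1,\dots,k\}$, put $Z^S(t):=Z(t)+\sum_{i\in S}\int_0^tu_i$. Define
\[
Y_w:=\sum_S(-1)^{k-|S|}F_w(Z^S).
\]
For symmetric $K$, shifting $Z$ by $\int u$ turns $I_n(K)$ into $\sum_j\binom njI_{n-j}(K_j)$, where $K_j$ is $K$ integrated against $u$ in $j$ variables. In the $k$-fold difference, all terms with $j<k$ cancel. Hence $Y_w=\int\varphi_w\,\dd Z+\text{const}$, where for every $u_0\in L^2$,
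\[
\int\varphi_wu_0=\sum_{\varsigma}\int K_w\prod_{i=0}^ku_{\varsigma(i)}(t_i)\,\dd t_i.
\]
The sum runs over the permutations $\varsigma$ of $\{0,\dots,k\}$. In particular, $Y=(Y_w)$ is Gaussian.

\emph{Step 4: its covariance.} Put $\Gamma_{wv}:=\ell^{-k-1}\int_{P_{v,0}}\varphi_w$. This is a sum of averages of $K_w$ over boxes $P^0\times\dots\times P^k$. The sum runs over the sequences of pulses that contain $P_{v,0}$ and exactly one pulse with each second index $1,\dots,k$.

Let $N_a(P,P')$ be $1$ if $P$ and $P'$ are neighbors in a cluster with offset $(2+a/k)d$, and $0$ otherwise. By (\ref{Gaps}), for distinct pulses $g_a(t-t')$ differs from $N_a(P,P')$ by at most $e^{-\nu/4}$ on $P\times P'$.

Suppose we replace every factor $g_{w_i}$ by $N_{w_i}$. A sequence then contributes only if it runs through cluster $v$, forwards or backwards, and spells $w$. The reversal of a word of $\mathcal W$ is not in $\mathcal W$, so the sum becomes $1_{w=v}$.

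To bound the error of this replacement, choose the position of $P_{v,0}$ in the sequence and sum outwards from it. The row sums of $N_a$ are at most $2$. Those of the error are at most $\zeta:=(k+1)Be^{-\nu/4}\leq k^{-4k}$. Hence
\[
|\Gamma_{wv}-1_{w=v}|\leq(k+1)\big((2+\zeta)^k-2^k\big)\leq\frac1{2B}.
\]
So the singular values of $\Gamma$ are at least $1/2$. The functions $\ell^{-1/2}1_{P_{v,0}}$ are orthonormal, and Bessel's inequality gives, for every unit vector $(b_w)$,
\[
\Big\|\sum_wb_w\varphi_w\Big\|_{L^2}\geq\tfrac12\ell^{k+1/2}\geq e^{-8J}=:\sigma.
\]
Thus $Y$ has covariance at least $\sigma^2\bI$.

\emph{Step 5: counting.} Each shift has Cameron-Martin norm at most $1$. By Cauchy-Schwarz, $\PP_0(Z^S\notin\mathcal G)\leq2e^{1/2}e^{-5J}$. So with probability at least $1/2$, all $2^k$ paths $Z^S$ lie in $\mathcal G$. The cells that contain them determine each $Y_w$ to within $2^{k+3}e^{-10J}\leq\sigma/5$. Lemma \ref{LemGauss} gives $2^k\,\bits_0(\eps_k)\geq B-1$, and hence $\bits_0(\eps_k)\geq k^{k/2}$.

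Now take $\gamma=\eps_k/8$. By (\ref{Perturb}), $\bits(\eps_k/2)\geq k^{k/2}$. The numbers $n_h$, $\log m$ and $\log(1/\eps_k)$ are polynomial in $k$, so Lemma \ref{LemCount} gives $\steps(\eps_k/4)\geq k^{k/5}$.

Given $\eps$, take the largest $k$ with $\eps_k/4\geq\eps$. Then $\log(1/\eps)$ has the order of $k^2\log k$. Therefore $k\log k$ has the order of $\sqrt{\log(1/\eps)\log\log(1/\eps)}$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThmNonrev}}
The rate matrix of each cycle is normal, with eigenvalues that are positive multiples of $e^{2\pi\ii n/\ell}-1$. Hence $\chi\leq1/\sin(\pi/\ell)\leq30B$. Adding the symmetric negative semidefinite matrix $\gamma(\bm\Pi-\bI)$ preserves this bound.

Let $\gamma=0$. On cycle $j$, the function $\mathsf e(n):=e^{2\pi\ii n/\ell}$ is a right eigenvector with eigenvalue $2\pi\ii j-a_j$, where
\[
a_j:=2\pi j\tan(\pi/\ell)\leq0.34.
\]
The mean of $h\,\mathsf e$ over the cycle is $\theta c_0$, with $|c_0|=2/(\ell\sin(\pi/\ell))\geq2/\pi$. Let $\bm f_j$ equal $(2B/\theta)\re(\mathsf e/c_0)$ on cycle $j$ and $0$ elsewhere. These columns have disjoint supports, and $\|\bm f_j\|_\infty\leq\pi B/\theta$.

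Each cycle has prior mass $1/(2B)$. By (\ref{Chaos}) and (\ref{FK}), $\brho\bm f_j=Y_j+r_j$, where $\E_0|r_j|\leq\pi\theta/2$ and
\[
Y_j:=\int_0^1e^{-a_j(1-t)}\cos\big(2\pi j(1-t)\big)\,\dd Z(t).
\]
The cosines are orthogonal with squared norm $1/2$. Expanding each $e^{-a_js}$ in its power series shows that, for every unit vector $(b_j)$,
\[
\Big\|\sum_jb_je^{-a_js}\cos(2\pi js)\Big\|_{L^2(0,1)}\geq\frac{2-e^{0.34}}{\sqrt2}\geq\frac13.
\]
So $Y$ has covariance at least $\bI/9$.

By Markov's inequality, $\sum_j|r_j|\leq16\theta B$ with probability at least $0.9$. Intersect this event with that of Lemma \ref{LemCells}. On each cell, $Y$ has $\ell_1$ diameter at most
\[
(6\pi\eps^{1/4}/\theta+32\theta)B.
\]
For a small absolute constant $\eps$, this is at most $B/15$, and the intersection has probability at least $1/2$. Lemma \ref{LemGauss} then gives $\bits_0(\eps)\geq B-1$.

Take $\gamma=\eps/8$ and $\eps_0=\eps/4$. The two claims follow from (\ref{Perturb}) and from Lemma \ref{LemCount} with $n_h=3$. \hfill$\square$

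\end{document}
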